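\documentclass[oneside]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cheb}{\mathcal{T}}
\newcommand{\q}{\mathtt{q}}
\newcommand{\err}{\mathtt{err}}
\newcommand{\bound}{\mathtt{bound}}
\newcommand{\de}{\,\mathrm{d}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof that one Lanczos run detects spectral gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65F15, 65F60}
\keywords{spectral gap, spectral projector, Lanczos algorithm, minimal residual}

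\begin{abstract}
Benzi, Rinelli and Simunec showed how to locate all sufficiently wide gaps in the spectrum of a real symmetric matrix, with a prescribed failure probability, from one Gaussian vector and an explicit number of Lanczos iterations. We give a short and elementary proof of this guarantee that needs no more iterations than theirs. It rests on a single computable quantity, the squared minimal residual of a shifted linear system, which bounds the Lanczos error for every spectral projector and is exponentially small inside a gap. With this bound, detection no longer depends on an assumption about the sharpness of an error estimate. Separately, we prove their a priori bound, with a smaller constant and without asymptotics.
\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be a real symmetric $n\times n$ matrix that is accessed through matrix-vector products. We are interested in finding the wide intervals that separate consecutive eigenvalues of $A$. Such intervals determine, for example, the Fermi level of an insulator and the invariant subspaces that are insensitive to perturbations.

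A common way to explore the spectrum is to apply the Lanczos algorithm to random vectors $\vec x$ and to approximate $\vec x^TP_\mu\vec x$, where $P_\mu$ is the spectral projector for the eigenvalues below $\mu$; see \cite{CTU21}. Benzi, Rinelli and Simunec \cite{BRS} observed that one vector is enough if only the gaps are wanted, because $\mu\mapsto\vec x^TP_\mu\vec x$ is constant on a gap and is unlikely to have a very small jump at an eigenvalue. Their main result prescribes the number of iterations in terms of a relative gap width $\theta$ and a failure probability $\delta$. The proof has three ingredients: a Chernoff bound, an a posteriori error bound obtained from the residue theorem, and an a priori error bound. The last one is deduced from a theorem of Eremenko and Yuditskii \cite{EY07} on the best approximation of the sign function, which in turn requires an asymptotic analysis of conformal maps. The two error bounds are then linked by an assumption.

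Here we let one function do the work of both error bounds. This function is the squared residual norm of MINRES for the system $(A-\mu I)\vec y=\vec x$. Rolle's theorem shows that it dominates the Lanczos error, and a Chebyshev polynomial shows that it is small in a gap. No uniform approximation of the sign function is involved.

Section~\ref{sec:overview} recalls the method and the statement to be proved. Section~\ref{sec:analysis} contains the estimates, which are assembled into the main theorem in Section~\ref{sec:final}. Section~\ref{sec:original}, which is not needed for that theorem, derives the two original error bounds by elementary means. We conclude in Section~\ref{sec:conclusions}.

\section{Algorithm overview}
\label{sec:overview}

We work in exact arithmetic and use the Euclidean norm. Let $h_\mu(t)$ be equal to $1$, $\frac12$ or $0$ according as $t<\mu$, $t=\mu$ or $t>\mu$, so that $h_\mu(A)=P_\mu$ for $\mu$ outside the spectrum $\Lambda(A)$. A \emph{gap} is an interval $(c-a,c+a)$ between two consecutive distinct eigenvalues. Its \emph{relative width} is $a/b$, where $b=\max_{\lambda\in\Lambda(A)}\abs{\lambda-c}$. Throughout, $\delta,\theta\in(0,1)$ and
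\[
\rho:=\frac{1-\theta}{1+\theta},\qquad C_\theta:=1+\frac{1-\theta}{\sqrt{\pi\theta}}.
\]

\subsection{Lanczos approximation of quadratic forms}

Given $\vec x\ne0$ and $m\ge1$, let the columns of $V_m$ be the orthonormal Lanczos basis of $\operatorname{span}\{\vec x,\dots,A^{m-1}\vec x\}$; there are fewer than $m$ columns in case of breakdown. The eigenvalues of $T_m=V_m^TAV_m$ are the \emph{Ritz values}. Put
\[
\I(f):=\vec x^Tf(A)\vec x,\qquad \Q(f):=\norm{\vec x}^2\vec e_1^Tf(T_m)\vec e_1 .
\]
These are sums of the values of $f$ on $\Lambda(A)$ and on $\Lambda(T_m)$, respectively, with nonnegative weights that add up to $\norm{\vec x}^2$. We have the familiar relations
\begin{equation}
\label{eq:gauss}
\Q(t^j)=\I(t^j)\quad\text{for }0\le j<2m,\qquad \Q(t^{2m})\le\I(t^{2m}).
\end{equation}
Indeed, the projector $V_mV_m^T$ fixes $A^j\vec x$ for $j<m$, so induction gives $\norm{\vec x}T_m^j\vec e_1=V_m^TA^j\vec x$ for $j\le m$, and \eqref{eq:gauss} follows by taking inner products of these vectors. The Lanczos approximation of $\vec x^Th_\mu(A)\vec x$ and its error are
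\[
\q_m(\mu):=\Q(h_\mu),\qquad \err_m(\mu):=\abs{\I(h_\mu)-\q_m(\mu)}.
\]

\subsection{The gap test and its guarantee}
\label{subsec:test}

Suppose that a computable function $\bound_m\ge\err_m$ is available. The algorithm of \cite{BRS} draws $\vec x\sim\mathcal N(0,I)$ and \emph{accepts} an interval $(\mu_1,\mu_2)$ as free of eigenvalues if
\begin{equation}
\label{eq:test}
\big(\q_m(\mu_2)+\bound_m(\mu_2)\big)-\big(\q_m(\mu_1)-\bound_m(\mu_1)\big)\le\varepsilon .
\end{equation}
The main result of \cite{BRS} is not displayed as a theorem, but is developed in Sections 4.1--4.4 of that paper. For $\varepsilon=\delta^2/e$ and
\begin{equation}
\label{eq:m-brs}
m\ge1+\frac{1+\log\big(2C_\theta\norm{\vec x}^2/\delta^2\big)}{\log(1/\rho)},
\qquad\text{that is,}\qquad 2e\,C_\theta\norm{\vec x}^2\rho^{m-1}\le\delta^2,
\end{equation}
it asserts the following.
\begin{enumerate}
\item[(A)] An interval that contains an eigenvalue is accepted with probability at most $\delta$.
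\item[(B)] In a gap of relative width at least $\theta$ that contains no Ritz value, $\err_m\le\varepsilon/2$. Hence the gap is detected, provided that $\bound_m\le\varepsilon/2$ there as well.
\end{enumerate}
The proviso in (B) is assumed in \cite{BRS}, on the basis of experiments that support it in the central part of a gap. A Ritz value in the gap is handled by halving $\theta$, which roughly doubles $m$.

\section{Algorithm analysis}
\label{sec:analysis}

Our choice of $\bound_m$ is
\begin{equation}
\label{eq:r}
r_m(\mu):=\min\big\{\norm{\ell(A)\vec x}^2\;:\;\ell\in\R[t],\ \deg\ell\le m,\ \ell(\mu)=1\big\}.
\end{equation}
This is the squared residual norm after $m$ steps of MINRES \cite{PS75} for $(A-\mu I)\vec y=\vec x$. We first deal with the randomness, and then show that $r_m$ is a valid bound and that it is small in the gaps.

\subsection{Trace estimator analysis}

With one sample vector, it is enough to know that the normal density is bounded.

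\begin{lemma}
\label{lem:jump}
Let $\vec x\sim\mathcal N(0,I)$, $0<\varepsilon\le\pi\delta^2/2$ and $\lambda\in\Lambda(A)$. For any $m$, possibly depending on $\vec x$, and any $\bound_m\ge\err_m$, the probability that some accepted interval contains $\lambda$ is at most $\delta$.
\end{lemma}

\begin{proof}
Fix a unit eigenvector $\vec u$ for $\lambda$. If $\mu_1<\lambda<\mu_2$ and \eqref{eq:test} holds, then
\[
(\vec u^T\vec x)^2\le\I(h_{\mu_2})-\I(h_{\mu_1})\le\varepsilon.
\]
Since $\vec u^T\vec x\sim\mathcal N(0,1)$, this has probability at most $2\sqrt\varepsilon/\sqrt{2\pi}\le\delta$.
\end{proof}

\subsection{An a posteriori error bound}
\label{subsec:post}

The step function can be enclosed between two polynomials whose difference is the square of any competitor in \eqref{eq:r}. The reason becomes visible in the variable $y=1/(t-\mu)$, in which the step turns into a truncated power.

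\begin{lemma}
\label{lem:sandwich}
Let $\ell$ be a real polynomial with $\deg\ell\le m$ and $\ell(\mu)=1$. There is a polynomial $p$ of degree at most $2m$ such that $p\le h_\mu\le p+\ell^2$ on $\R$.
\end{lemma}

\begin{proof}
Take $\mu=0$ and write $\ell(t)=\prod_{j=1}^m(1-\eta_jt)$, where $\eta_j=0$ is allowed. Replacing each $\eta_j$ by its real part does not increase $\abs{\ell}$ on $\R$, so we may assume that the $\eta_j$ are real. Set
\[
N=2m,\qquad f(y)=\min(y,0)^N,\qquad \Omega(y)=\prod_{j=1}^m(y-\eta_j)^2,
\]
and let $w$ be the polynomial of degree less than $N$ that interpolates $f\in C^{N-1}(\R)$ at the zeros of $\Omega$, with their multiplicities.

At a point where $\Omega\ne0$, let $\gamma$ be the value of $(f-w)/\Omega$. Then $f-w-\gamma\Omega$ has $N+1$ zeros counted with multiplicity, not all equal. By Rolle's theorem, its derivative of order $N-1$, which is $N!\,(\min(y,0)-\gamma y)$ plus a constant, has two distinct zeros. Thus $\gamma$ is a difference quotient of $\min(y,0)$, and $0\le\gamma\le1$. This proves that $w\le f\le w+\Omega$ on $\R$.

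Substituting $y=1/t$ and multiplying by $t^N>0$ gives the claim for $t\ne0$, with $p(t)=t^Nw(1/t)$. It also holds at $t=0$, where $p=0$ and $\ell=1$.
\end{proof}

\begin{proposition}
\label{prop:post}
For every $\mu\in\R$ we have $\err_m(\mu)\le r_m(\mu)$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:sandwich} to a minimizer $\ell$ in \eqref{eq:r}. Since $p\le1$ and $p+\ell^2\ge0$ on $\R$, the coefficient of $t^{2m}$ is nonpositive in $p$ and nonnegative in $p+\ell^2$. By \eqref{eq:gauss},
\[
\I(p)\le\Q(p)\le\Q(h_\mu)\le\Q(p+\ell^2)\le\I(p+\ell^2).
\]
The number $\I(h_\mu)$ also lies between the two outer terms, which differ by $\I(\ell^2)=r_m(\mu)$.
\end{proof}

\subsection{Convergence inside a gap}

For a gap $(c-a,c+a)$ of relative width $a/b\ge\theta$, we define the \emph{core} as the interval
\[
\{\mu\;:\;(\mu-c)^2\le a^2-\theta^2b^2\}.
\]
The core contains the midpoint, and it covers more than $86\%$ of the gap when $a/b\ge2\theta$. Let $\cheb_k$ be the Chebyshev polynomial of the first kind, characterized by $\cheb_k\big(\frac12(z+z^{-1})\big)=\frac12(z^k+z^{-k})$. We use it together with the map
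\begin{equation}
\label{eq:xi}
\xi(y):=\frac{1+\theta^2-2y}{1-\theta^2},\qquad \xi([\theta^2,1])=[-1,1],\qquad \xi(0)=\tfrac12(\rho+\rho^{-1}).
\end{equation}

\begin{proposition}
\label{prop:prior}
If $\mu$ is in the core of a gap of relative width at least $\theta$, then $r_m(\mu)\le4\norm{\vec x}^2\rho^{m-1}$.
\end{proposition}

\begin{proof}
The quadratic $y(t)=\big((t-c)^2-(\mu-c)^2\big)/b^2$ vanishes at $\mu$ and maps $\Lambda(A)$ into $[\theta^2,1]$. With $k=\lfloor m/2\rfloor$, the polynomial $\ell(t)=\cheb_k(\xi(y(t)))/\cheb_k(\xi(0))$ is therefore admissible in \eqref{eq:r}, and $\abs{\ell}\le2\rho^k$ on $\Lambda(A)$. Finally, $2k\ge m-1$.
\end{proof}

\section{Final algorithm}
\label{sec:final}

\subsection{Choosing the parameters and detecting gaps}

The algorithm draws one Gaussian vector, performs $m$ Lanczos iterations, and applies the test \eqref{eq:test} with $\bound_m=r_m$. The preceding estimates give its guarantee.

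\begin{theorem}
\label{thm:main}
Let $\vec x\sim\mathcal N(0,I)$, let $0<\varepsilon\le\pi\delta^2/2$, and let $m\ge1$ satisfy
\begin{equation}
\label{eq:m}
8\norm{\vec x}^2\rho^{m-1}\le\varepsilon .
\end{equation}
For $\varepsilon=\pi\delta^2/2$, this is true of every $m$ that satisfies \eqref{eq:m-brs}. Then the following hold.
\begin{enumerate}
\item[(i)] Each eigenvalue of $A$ lies in an accepted interval with probability at most $\delta$.
\item[(ii)] On the core of every gap of relative width at least $\theta$ we have $\err_m\le r_m\le\varepsilon/2$. If the gap contains no Ritz value, then $\err_m\le\varepsilon/2$ on the whole gap.
\item[(iii)] If $[\mu_1,\mu_2]$ lies in such a core and contains no Ritz value, then $(\mu_1,\mu_2)$ is accepted. If \eqref{eq:m} holds with $16$ in place of $8$, the condition on the Ritz values can be dropped.
\end{enumerate}
\end{theorem}

\begin{proof}
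Since $C_\theta>1$ and $\pi e>8$, condition \eqref{eq:m-brs} gives
\begin{equation}
\label{eq:compare}
8\norm{\vec x}^2\rho^{m-1}\le\frac{4\delta^2}{e\,C_\theta}<\frac{\pi\delta^2}{2}.
\end{equation}
Part (i) follows from Lemma~\ref{lem:jump} and Proposition~\ref{prop:post}, and the first claim in (ii) from Propositions~\ref{prop:post} and~\ref{prop:prior}. Now $\I(h_\mu)$ is constant on a gap, and $\q_m(\mu)$ is constant on any interval without Ritz values. This gives the second claim in (ii), and it shows that in the first case of (iii) the left-hand side of \eqref{eq:test} equals $r_m(\mu_1)+r_m(\mu_2)\le\varepsilon$. For arbitrary $\mu_1<\mu_2$ in the core, Proposition~\ref{prop:post} gives $\q_m(\mu_2)-\q_m(\mu_1)\le r_m(\mu_1)+r_m(\mu_2)$, so that left-hand side is at most $16\norm{\vec x}^2\rho^{m-1}$.
\end{proof}

Parts (ii) and (iii) hold for every $\vec x\ne0$. Take $\varepsilon=\pi\delta^2/2$ and $m$ as in \eqref{eq:m-brs}. Because \eqref{eq:compare} is strict, they also apply with a slightly smaller $\theta$, so even a gap of relative width exactly $\theta$ contains an accepted interval of positive length. If $\theta\le1/5$, then $C_\theta>2$ and the second case of (iii) applies. Ritz values then play no role, and there is no need to halve $\theta$.

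As in \cite{BRS}, the failure probability is local. Replacing $\delta$ by $\delta/n$ makes all accepted intervals simultaneously free of eigenvalues with probability at least $1-\delta$. In \cite{BRS} the enclosure $\q_m\pm\bound_m$ is also tightened using monotonicity in $\mu$ and earlier iterations. Any such valid tightening preserves (i) and (iii), with the same proofs.

\begin{remark}
\label{rem:shortcut}
If one wants only the gaps, and no enclosure of $\vec x^TP_\mu\vec x$, then Section~\ref{subsec:post} can be skipped too. It suffices to return the set $\{\mu:r_m(\mu)\le\varepsilon\}$. By Proposition~\ref{prop:prior} it contains every core. If $(\lambda,\vec u)$ is a normalized eigenpair and $\ell(\lambda)=1$, then $\vec u^T\ell(A)\vec x=\vec u^T\vec x$. Hence $r_m(\lambda)\ge(\vec u^T\vec x)^2$, and the set contains $\lambda$ with probability at most $\delta$.
\end{remark}

\subsection{Computational cost}

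Since $\log(1/\rho)\ge2\theta$, condition \eqref{eq:m} with $\varepsilon=\pi\delta^2/2$ holds for every positive integer
\[
m\ge1+\frac1{2\theta}\log\frac{16\norm{\vec x}^2}{\pi\delta^2}.
\]
The Lanczos relation $AV_m=V_{m+1}\underline T_m$, with $\underline T_m$ tridiagonal of size $(m+1)\times m$, gives
\[
r_m(\mu)=\norm{\vec x}^2\min_{\vec y}\norm{\vec e_1-(\underline T_m-\mu\underline I)\vec y}^2,
\]
where $\underline I$ is the identity with a zero row appended. (After a breakdown one uses the square matrices instead.) Givens rotations evaluate this minimum in $O(m)$ operations for each $\mu$ \cite{PS75}. Neither further products with $A$ nor bounds on its extreme eigenvalues are required.

\begin{remark}
The conclusion of \cite{BRS} that one vector is cheaper than several can also be reached quickly. With $s$ vectors, the jump at a simple eigenvalue is $\norm{\vec z}^2/s$, where $\vec z\sim\mathcal N(0,I_s)$. For $\varepsilon<1$, on the ball $\norm{\vec z}^2\le s\varepsilon$, the density of $\vec z$ is at most $(\varepsilon e^{1-\varepsilon})^{s/2}$ times that of $\mathcal N(0,\varepsilon I_s)$. So this factor bounds the probability of a jump of height at most $\varepsilon$, which is \cite[Lemma~3.2]{BRS}.

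The sufficient conditions compared in \cite[Section~4.1]{BRS} are that this factor be at most $\delta$ and that $m\ge1+\log(K/\varepsilon)/L$, where $L=\log(1/\rho)$ and $K=2C_\theta n$. The first one forces $\varepsilon^s\le\delta^2$. For $n,s\ge2$ we have $K>e$, and thus $sm\ge2+\log(eK/\delta^2)/L$. This exceeds the number $\lceil1+\log(eK/\delta^2)/L\rceil$ of products required for $s=1$ and $\varepsilon=\delta^2/e$.
\end{remark}

\subsection{Literature comparison}

The formulation of the problem, the test \eqref{eq:test} and the argument based on jumps are due to Benzi, Rinelli and Simunec \cite{BRS}. Our tools are classical. The function $r_m$ is the Christoffel function of the spectral measure of $(A,\vec x)$, and Proposition~\ref{prop:post} is a form of the Chebyshev--Markov--Stieltjes inequalities, whose usual proof also uses one-sided Hermite interpolation; see \cite[Section~3.41]{Szego} and \cite[Chapter~2]{Akhiezer}. The substitution in Lemma~\ref{lem:sandwich} lets us avoid orthogonal polynomials and their zeros. The fact behind that lemma is the positivity of B-splines \cite{CS66}, and analogous enclosures by entire functions appear in \cite{HV96}.

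Chen, Trogdon and Ubaru \cite[Corollary~1]{CTU21} applied inequalities of this type to obtain a posteriori bounds for spectral distributions. Chen, Greenbaum, Musco and Musco \cite{CGMM22} used contour integrals to bound Lanczos errors, including those for step functions, in terms of a shifted linear system. Proposition~\ref{prop:prior} is the standard two-interval estimate for MINRES \cite[Section~3.1]{Greenbaum}. The density estimate in Lemma~\ref{lem:jump} is in the spirit of Dixon \cite{Dixon83}. Remark~\ref{rem:shortcut} carries over to interior points an argument that van Dorsselaer, Hochstenbach and van der Vorst \cite{DHV01} used for extreme eigenvalues.

What we add is the observation that these tools give the whole guarantee, because the bound that is computed and the bound that is proved to be small are the same function. The unconditional detection statement concerns the bound $r_m$ and the core of a gap. We do not claim that the two error estimates implemented in \cite{BRS} always satisfy the proviso in (B).

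\section{The original error bounds}
\label{sec:original}

Theorem~\ref{thm:main} reaches the iteration count \eqref{eq:m-brs} with the threshold $\pi\delta^2/2$ in place of $\delta^2/e$, and it uses neither error bound of \cite{BRS}. To recover (B) with its original threshold as well, we now prove the a priori bound of \cite[Section~3.3]{BRS}, including its factor $(m-1)^{-1/2}$. There the constant is $C_\theta$, and it is justified for sufficiently large $m$ through the limit computed in \cite{EY07}. We obtain the value $C_\theta-1$ of that limit for every $m\ge2$. The proof combines an integral representation of the sign function, used for projectors in \cite{BR22}, with a polynomial of Bernstein--Szeg\H{o} type \cite[Section~2.6]{Szego}.

\begin{proposition}
\label{prop:sharp}
Let $m\ge2$ and $b>0$, and suppose that $\theta b\le\abs{t-\mu}\le b$ for all $t\in\Lambda(A)\cup\Lambda(T_m)$. Then
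\[
\err_m(\mu)\le\frac{1-\theta}{\sqrt{\pi\theta}}\,\frac{\norm{\vec x}^2\rho^{m-1}}{\sqrt{m-1}}.
\]
\end{proposition}

\begin{proof}
After an affine change of variable, $\mu=0$ and $b=1$. For $t\ne0$ we have
\[
h_0(t)=\frac12-\frac1\pi\int_0^\infty f_\tau(t)\de\tau,\qquad f_\tau(t):=\frac{t}{t^2+\tau^2}.
\]
Given $\tau>0$, define $z\in(0,\rho)$ by $\xi(-\tau^2)=\frac12(z+z^{-1})$. For $\theta\le\abs t\le1$ write $\xi(t^2)=\cos\phi$. With $\sigma=(1-\theta^2)/4$, we read off from \eqref{eq:xi} that
\begin{equation}
\label{eq:param}
\tau^2=\sigma(z+z^{-1}-\rho-\rho^{-1})=\frac{\sigma(\rho-z)(1-\rho z)}{\rho z},
\qquad t^2+\tau^2=\frac\sigma z\,\abs{e^{i\phi}-z}^2 .
\end{equation}
The polynomial
\[
R(y):=\frac{2z^m}{1-z^2}\big(\cheb_m(\xi(y))-z\,\cheb_{m-1}(\xi(y))\big)
\]
satisfies $R(-\tau^2)=1$. Therefore $f_\tau(t)-f_\tau(t)R(t^2)$ is a polynomial of degree $2m-1$, on which $\I$ and $\Q$ agree. We have $\abs{f_\tau(t)}\le(t^2+\tau^2)^{-1/2}$, and $\cos m\phi-z\cos(m-1)\phi$ is the real part of $e^{i(m-1)\phi}(e^{i\phi}-z)$. Hence \eqref{eq:param} gives
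\[
\abs{f_\tau(t)R(t^2)}\le E(\tau):=\frac{2z^m}{1-z^2}\sqrt{\frac z\sigma}\qquad\text{for }\theta\le\abs t\le1 .
\]
It follows that $\abs{\I(f_\tau)-\Q(f_\tau)}\le2\norm{\vec x}^2E(\tau)$, and so $\err_m(0)\le\frac2\pi\norm{\vec x}^2\int_0^\infty E(\tau)\de\tau$.

By \eqref{eq:param}, $2\tau\de\tau=-\sigma(1-z^2)z^{-2}\de z$. Changing variables first to $z$ and then to $v=1-z/\rho$, and using $1-\rho z\ge1-\rho^2$ and $1-v\le e^{-v}$, we get
\[
\int_0^\infty E(\tau)\de\tau=\int_0^\rho\frac{\sqrt\rho\,z^{m-1}\de z}{\sqrt{(\rho-z)(1-\rho z)}}
\le\frac{\rho^m}{\sqrt{1-\rho^2}}\int_0^\infty\frac{e^{-(m-1)v}}{\sqrt v}\de v .
\]
The last integral equals $\sqrt{\pi/(m-1)}$, and $\rho/\sqrt{1-\rho^2}=(1-\theta)/(2\sqrt\theta)$.
\end{proof}

The Ritz values lie between the extreme eigenvalues of $A$. So the hypothesis holds at the midpoint of any gap of relative width at least $\theta$ without Ritz values, and $\err_m$ is constant on such a gap. Thus $\err_m\le C_\theta\norm{\vec x}^2\rho^{m-1}$ on the whole gap; for $m=1$ this follows from $\err_m\le\norm{\vec x}^2$. Under \eqref{eq:m-brs} the right-hand side is at most $\delta^2/(2e)$, which proves (B) exactly as stated in Section~\ref{subsec:test}. Statement (A) is contained in Lemma~\ref{lem:jump}.

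\begin{remark}
The a posteriori bound of \cite[Section~3.4]{BRS} can be derived without contour integration. Assume that there is no breakdown and that $\mu\notin\Lambda(A)\cup\Lambda(T_m)$. Let $\omega(t)$ be $\det(tI-T_m)$ divided by the product of the subdiagonal entries of $\underline T_m$. The Lanczos recurrence gives $\omega(A)\vec x=\norm{\vec x}\vec v_{m+1}$, where $\vec v_{m+1}$ is the last column of $V_{m+1}$. Split the partial fraction expansion of $\omega^{-2}$ as $S_-+S_+$, according to whether the poles are below or above $\mu$. The function $g_m$ of \cite{BRS} equals $S_+$ for $t<\mu$ and $-S_-$ for $t>\mu$, so that
\[
h_\mu=S_-\omega^2+g_m\omega^2\qquad\text{on }\R\setminus\{\mu\}.
\]
The first term is a polynomial of degree less than $2m$, and the second vanishes at the Ritz values. Applying $\I-\Q$ gives
\[
\err_m(\mu)=\norm{\vec x}^2\abs{\vec v_{m+1}^Tg_m(A)\vec v_{m+1}}\le\norm{\vec x}^2\max_{\lambda\in\Lambda(A)}\abs{g_m(\lambda)}.
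\]
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

We have reduced the gap detection guarantee of Benzi, Rinelli and Simunec to three elementary facts. A Gaussian variable is rarely close to zero, the squared minimal residual bounds the Lanczos error for a step function, and a Chebyshev polynomial makes this residual small in a gap. The resulting theorem uses one sample vector and no more iterations than the original prescription. It also proves the sharpness of the computed bound in the central part of each gap, which previously had to be assumed. Like the original analysis, ours does not account for rounding errors.

\end{document}
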